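# A short proof of the convergence rate of functional generalized sliced inverse regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence rate that Li and Song (2017) obtained for functional generalized sliced inverse regression. The estimation error solves a single linear equation whose coefficient is close to the identity, and the rate is read off from the right-hand side. The argument covers the operator and Hilbert–Schmidt norms, all smoothness indices, and both fully and partially observed functions. Under polynomial eigenvalue decay, the same equation also gives the sharpened rate of Choi, Tang and Li (2026), with two of its four terms removed. For unbounded predictor kernels, the original statement lacks a moment condition. We supply one, and show by an example that the statement is false as printed.

*Key words and phrases.* Convergence rate, covariance operator, regression operator, reproducing kernel Hilbert space, sufficient dimension reduction.

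## 1. Introduction

Sufficient dimension reduction replaces a predictor $X$ by a few summaries that retain its information about a response $Y$. The summaries are linear in sliced inverse regression [Li (1991)]. In the nonlinear theory of Lee, Li and Chiaromonte (2013), they are functions satisfying
$$Y\perp\!\!\!\perp X\mid f_1(X),\dots,f_d(X).$$
Li and Song (2017) allowed $X$ and $Y$ to be random functions. Their estimator, functional generalized sliced inverse regression (f-GSIR), uses the leading eigenfunctions of a regularized estimate $\hat M$ of an operator $M$. Their main asymptotic result, stated in their Theorems 5 and 6, is
$$\|\hat M-M\|=O_P(\varepsilon_n^\beta+\delta_n/\varepsilon_n).\tag{1}$$
Here $\varepsilon_n$ is the regularization constant, $\beta$ is a smoothness index, and $\delta_n$ is the rate at which the covariance operators are estimated. For fully observed functions, $\delta_n=n^{-1/2}$.

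Bounds of this kind are usually proved by inserting intermediate operators between the estimator and its target. The shortest earlier argument we know is that of Smale and Zhou (2007) for scalar kernel ridge regression. It inserts the regularized population solution, and needs an identity for each of the two resulting differences, as well as control of the inserted solution. Virta, Lee and Li (2022) pass through the corresponding operator to analyze a relative of $\hat M$ when $\beta=1$. Choi, Tang and Li (2026) sharpen (1) under eigenvalue decay. They separate a regression part from a residual part, and split the latter further by replacing sample means and the sample inverse with their population versions. Our comparison is with these arguments; we have not consulted the supplement containing the original proof.

The proof in this paper has no intermediate solution and no difference of inverses. We subtract the population normal equation from the sample one and multiply by a nonrandom operator. The result, equation (5) below, gives both the existence of the estimator and its error bound. The only probabilistic calculation is the variance of a sample mean. Because the multiplier is nonrandom, the sharpened rate needs no further decomposition.

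The ingredients are classical. Comparing sample and population regularized covariances by a Neumann series, and measuring variance through an effective dimension, are devices of Caponnetto and De Vito (2007); see also Blanchard and Mücke (2018). The bound on the bias is standard for Lavrentiev regularization [see Nair and Tautenhahn (2004)]. Our contribution is their arrangement into a one-step proof, together with the consequences in Sections 3.4 and 4.

One qualification is necessary. Theorem 5 of Li and Song assumes only first moments of the kernel diagonals. We prove it under exactly those hypotheses for every bounded predictor kernel, which includes all the kernels with which they construct their estimator. For unbounded kernels those hypotheses do not imply the conclusion, and we add a moment condition.

Section 2 defines the operators. Section 3 states the rates, Section 4 gives the counterexample, and Section 5 concludes. All proofs are in the Appendix, and none uses a result of Li and Song. The proof of (1) consists of Sections A.1 and A.2.

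## 2. The f-GSIR operator

Let $X$ and $Y$ take values in Hilbert spaces $\mathcal H_X$ and $\mathcal H_Y$. Let $\kappa_X$ and $\kappa_Y$ be positive definite kernels on these spaces, with reproducing kernel Hilbert spaces $\mathfrak M_X$ and $\mathfrak M_Y$. As usual, the kernels are taken to be measurable and the spaces separable. The covariance operators are the bounded operators determined by
$$\langle f,\Sigma_{XX}f'\rangle=\operatorname{cov}[f(X),f'(X)],\qquad \langle f,\Sigma_{XY}g\rangle=\operatorname{cov}[f(X),g(Y)],$$
and $\Sigma_{YX}=\Sigma_{XY}^*$.

For operators, $\|\cdot\|$ denotes a fixed choice of either the operator norm $\|\cdot\|_{\rm OP}$ or the Hilbert–Schmidt norm $\|\cdot\|_{\rm HS}$. Both choices satisfy
$$\|A\|_{\rm OP}\le\|A\|=\|A^*\|,\qquad \|AB\|\le\|A\|_{\rm OP}\|B\|.$$
The notation $a_n\prec b_n$ means $a_n/b_n\to0$, and $f\otimes g$ is the operator $h\mapsto\langle g,h\rangle f$.

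The following is the smoothness condition of Li and Song.

**ASSUMPTION 1.** $\Sigma_{XY}=\Sigma_{XX}^{1+\beta}S$ for some $0<\beta\le1$ and some $S:\mathfrak M_Y\to\mathfrak M_X$ with $\|S\|<\infty$.

Let $\dagger$ denote the Moore–Penrose inverse. The range of $\Sigma_{XX}^\beta$ is orthogonal to $\ker(\Sigma_{XX})$, so the regression operator $R=\Sigma_{XX}^\dagger\Sigma_{XY}$ satisfies
$$R=\Sigma_{XX}^\beta S,\qquad \Sigma_{XX}R=\Sigma_{XY},\qquad \|R\|<\infty.\tag{2}$$
The target of f-GSIR is $M=RR^*$. This is the operator $\Sigma_{XX}^\dagger\Sigma_{XY}\Sigma_{YX}\Sigma_{XX}^\dagger$, extended by continuity and set to zero on $\ker(\Sigma_{XX})$.

Let $\hat\Sigma_{XX}=\hat\Sigma_{XX}^*$ and $\hat\Sigma_{XY}=\hat\Sigma_{YX}^*$ be bounded operators estimating the covariance operators. For constants $\varepsilon_n>0$, put
$$\hat R=(\hat\Sigma_{XX}+\varepsilon_nI)^{-1}\hat\Sigma_{XY},\qquad \hat M=\hat R\hat R^*.\tag{3}$$
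This is the estimator in display (25) of Li and Song. We do not require $\hat\Sigma_{XX}$ to be positive semidefinite, since a smoothed estimate need not be. If the inverse in (3) does not exist, set $\hat R=0$.

## 3. Asymptotic analysis

### 3.1. The error equation

Write
$$\Delta_{XX}=\hat\Sigma_{XX}-\Sigma_{XX},\qquad \Delta_{XY}=\hat\Sigma_{XY}-\Sigma_{XY},\qquad W=(\Sigma_{XX}+\varepsilon_nI)^{-1}.$$
The operator $W$ is nonrandom, and $\|W\|_{\rm OP}\le\varepsilon_n^{-1}$. Whenever the inverse in (3) exists, (2) and (3) give
$$(\hat\Sigma_{XX}+\varepsilon_nI)(\hat R-R)=\Delta_{XY}-\Delta_{XX}R-\varepsilon_nR.\tag{4}$$
Multiplying on the left by $W$, we obtain
$$(I+W\Delta_{XX})(\hat R-R)=W\Delta_{XY}-W\Delta_{XX}R-\varepsilon_nW\Sigma_{XX}^\beta S.\tag{5}$$
Taking norms in (5) yields the next proposition, from which all our rates follow.

**PROPOSITION 1.** *Suppose Assumption 1 holds, $\varepsilon_n\to0$, and*
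$$\|W\Delta_{XX}\|_{\rm OP}+\|W\Delta_{XY}\|=O_P(\tau_n)\tag{6}$$
*for some $\tau_n\to0$. Then $\|\hat R-R\|$ and $\|\hat M-M\|$ are both $O_P(\varepsilon_n^\beta+\tau_n)$.*

### 3.2. Fully observed functions

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be an i.i.d. sample, and let $E_n$ denote the sample average. In this subsection, $\hat\Sigma_{XX}$ and $\hat\Sigma_{XY}$ are the covariance operators of the empirical distribution. Their errors are controlled by a standard variance calculation [compare Lemma 5 of Fukumizu, Bach and Gretton (2007)].

**LEMMA 1.** *Let $A$ and $B$ be square-integrable, mean-zero random elements of separable Hilbert spaces. For an i.i.d. sample of $(A,B)$, let*
$$\Delta_{AB}=E_n[(A-E_nA)\otimes(B-E_nB)]-E(A\otimes B).$$
*Then*
$$E\|\Delta_{AB}\|_{\rm HS}\le n^{-1/2}\{E(\|A\|^2\|B\|^2)\}^{1/2}+n^{-1}(E\|A\|^2\,E\|B\|^2)^{1/2}.$$

**THEOREM 1.** *Suppose $E\kappa_X(X,X)<\infty$, $E\kappa_Y(Y,Y)<\infty$, and $\Sigma_{XY}=\Sigma_{XX}^{1+\beta}S$ with $0<\beta\le1$. If $\kappa_X$ is unbounded, suppose also that*
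$$E[\kappa_X(X,X)\{\kappa_X(X,X)+\kappa_Y(Y,Y)\}]<\infty.\tag{7}$$
*Let $n^{-1/2}\prec\varepsilon_n\prec1$. Then*
$$\|\hat M-M\|=O_P(\varepsilon_n^\beta+\varepsilon_n^{-1}n^{-1/2})$$
*in the operator norm when $S$ is bounded, and in the Hilbert–Schmidt norm when $S$ is Hilbert–Schmidt.*

Apart from (7), this is Theorem 5 of Li and Song, with the misprints "$\varepsilon_n\prec0$" and "$S_{XY}:\mathfrak M_X\to\mathfrak M_Y$" corrected. The kernels in their display (13), including the Gaussian kernel, have the form $\rho(\|x-x'\|^2)$. Such a kernel is bounded by $\rho(0)$, so no condition has been added for it.

### 3.3. Partially observed functions

When the functions are recorded at finitely many times, the covariance estimates depend on the measurement schedule and on the smoother. As in Theorem 6 of Li and Song, only their rate enters the result.

**THEOREM 2.** *Suppose Assumption 1 holds, $\delta_n\prec\varepsilon_n\prec1$, and the covariance estimates satisfy*
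$$\|\Delta_{XX}\|_{\rm OP}=O_P(\delta_n),\qquad \|\Delta_{XY}\|=O_P(\delta_n).$$
*Then $\|\hat M-M\|=O_P(\varepsilon_n^\beta+\delta_n/\varepsilon_n)$.*

The two terms balance at $\varepsilon_n=\delta_n^{1/(1+\beta)}$, which gives the rate $\delta_n^{\beta/(1+\beta)}$. Theorem 2 has no moment condition. In particular, the conclusion of Theorem 1 holds whenever the sample covariance operators converge at the rate $n^{-1/2}$.

In the Hilbert–Schmidt case, the hypothesis on $\Delta_{XY}$ is in that norm, and the last clause of Li and Song's Theorem 6 must be read in the same way. To see this, take $S=0$, $\hat\Sigma_{XX}=\Sigma_{XX}$, and $\hat\Sigma_{XY}$ equal to $\delta_n$ times a partial isometry of rank $k_n$. Then $\|\Delta_{XY}\|_{\rm OP}=\delta_n$, whereas
$$\|\hat M-M\|_{\rm HS}\ge k_n^{1/2}\delta_n^2(\|\Sigma_{XX}\|_{\rm OP}+\varepsilon_n)^{-2},$$
which can be arbitrarily large.

The rates pass to the eigenfunctions. The next statement contains Corollary 3 and part 2 of Theorem 6 of Li and Song, where $M$ has finite rank and distinct nonzero eigenvalues.

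**COROLLARY 1.** *Suppose $M$ is compact and its $k$th largest eigenvalue is positive and simple. Let $P_k$ and $\hat P_k$ be the projections onto the $k$th eigenfunctions of $M$ and $\hat M$. Under the conditions of Proposition 1, Theorem 1 or Theorem 2, in either norm, $\|\hat P_k-P_k\|_{\rm HS}$ has the rate stated there for $\|\hat M-M\|$.*

### 3.4. Polynomially decaying eigenvalues

Theorems 1 and 2 verify (6) through the bound $\|W\|_{\rm OP}\le\varepsilon_n^{-1}$. For fully observed data we can instead keep $W$ inside the sample mean when applying Lemma 1.

**COROLLARY 2.** *In the setting of Section 3.2, suppose Assumption 1 holds and both kernels are bounded. Suppose the eigenvalues of $\Sigma_{XX}$ satisfy $\sigma_j\le cj^{-\alpha}$ for some $c>0$ and $\alpha>1$. If $n^{-\alpha/(\alpha+1)}\prec\varepsilon_n\prec1$, then $\|\hat R-R\|$ and $\|\hat M-M\|$ are both*
$$O_P\bigl(\varepsilon_n^\beta+n^{-1/2}\varepsilon_n^{-(\alpha+1)/(2\alpha)}\bigr).\tag{8}$$
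*In particular, $\varepsilon_n=n^{-\alpha/(2\alpha\beta+\alpha+1)}$ gives the rate $n^{-\alpha\beta/(2\alpha\beta+\alpha+1)}$.*

Theorem 3.4 of Choi, Tang and Li (2026) bounds $\|\hat R-R\|_{\rm OP}$ by (8) with the additional terms
$$n^{-1/2}\varepsilon_n^{\beta-1}+n^{-1}\varepsilon_n^{-(3\alpha+1)/(2\alpha)}.$$
Corollary 2 applies whenever their bound tends to zero. The optimized rates agree when $\beta\ge(\alpha-1)/(2\alpha)$. For smaller $\beta$, ours is faster than their $n^{-\beta/2}$. The exponent itself is known: it is the minimax exponent for scalar kernel regression in the reproducing kernel norm [Blanchard and Mücke (2018)].

## 4. The moment condition

A covariance is a second moment of $\kappa_X(\cdot,X)$, so estimating it at the rate $n^{-1/2}$ calls for a fourth moment. Condition (7) is of this type, as is Assumption 8 of Virta, Lee and Li (2022). Lemma 4 of Li and Song asserts the $n^{-1/2}$ rate without such a condition. The next result shows that the omission affects their Theorem 5 itself, so no other proof can repair it.

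**PROPOSITION 2.** *There are kernels and a distribution of $(X,Y)$ with the following properties.*

1. *$E\kappa_X(X,X)<\infty$, $E\kappa_Y(Y,Y)<\infty$, and $\Sigma_{XY}=\Sigma_{XX}^2S$ with $S$ of rank one.*
2. *There is $c>0$ such that, for fully observed data, every positive sequence $\varepsilon_n$ and all large $n$,*
$$P\{\|\hat M-M\|_{\rm OP}\ge c(\log n)^{-3}\}\ge1-n^{-1}.$$

The example also satisfies Definition 2 and Assumptions 1–4 of Li and Song. It works because an unbounded kernel can place appreciable variance on values of $X$ that are too rare to appear in the sample.

## 5. Conclusions

The convergence rate of f-GSIR follows from the single equation (5). The sampling scheme and the spectrum of $\Sigma_{XX}$ matter only through the two quantities in (6). A new measurement schedule or smoother can therefore be handled by bounding those quantities, with no further operator calculations.

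## Appendix: Proofs

### A.1. Proof of Proposition 1

Since $\tau_n\to0$, the event $\|W\Delta_{XX}\|_{\rm OP}\le1/2$ has probability tending to one. On this event $I+W\Delta_{XX}$ has an inverse of operator norm at most 2. Hence $\hat\Sigma_{XX}+\varepsilon_nI=W^{-1}(I+W\Delta_{XX})$ is invertible, and (5) holds.

For $t\ge0$ we have $\varepsilon_n^{1-\beta}t^\beta\le\max(t,\varepsilon_n)\le t+\varepsilon_n$. By the spectral theorem, $\|\varepsilon_nW\Sigma_{XX}^\beta\|_{\rm OP}\le\varepsilon_n^\beta$. Thus, with $D=\hat R-R$, equation (5) gives
$$\|D\|\le2\bigl(\|W\Delta_{XY}\|+\|W\Delta_{XX}\|_{\rm OP}\|R\|+\varepsilon_n^\beta\|S\|\bigr)=O_P(\varepsilon_n^\beta+\tau_n).$$
Finally,
$$\|\hat M-M\|=\|DR^*+RD^*+DD^*\|\le(2\|R\|+\|D\|)\|D\|,$$
which has the same order because $\|D\|=o_P(1)$. ∎

### A.2. Proofs of Lemma 1 and Theorems 1 and 2

*Proof of Lemma 1.* We have
$$\Delta_{AB}=(E_n-E)(A\otimes B)-E_nA\otimes E_nB.$$
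Any square-integrable random element $Z$ of a Hilbert space satisfies $E\|(E_n-E)Z\|^2\le E\|Z\|^2/n$, because the cross terms vanish by independence. Apply this to $Z=A\otimes B$, $Z=A$ and $Z=B$. The result follows from $\|f\otimes g\|_{\rm HS}=\|f\|\|g\|$ and the Cauchy–Schwarz inequality. ∎

*Proof of Theorems 1 and 2.* Since $\|W\|_{\rm OP}\le\varepsilon_n^{-1}$, Theorem 2 is Proposition 1 with $\tau_n=\delta_n/\varepsilon_n$.

For Theorem 1, put
$$\xi=\kappa_X(\cdot,X)-E\kappa_X(\cdot,X),\qquad \eta=\kappa_Y(\cdot,Y)-E\kappa_Y(\cdot,Y).$$
By the reproducing property, $\Delta_{XX}=\Delta_{\xi\xi}$ and $\Delta_{XY}=\Delta_{\xi\eta}$. Also $\|\xi\|^2\le2\kappa_X(X,X)+2E\kappa_X(X,X)$, and likewise for $\eta$. Condition (7), which is automatic for bounded $\kappa_X$, therefore makes $E\|\xi\|^4$ and $E(\|\xi\|^2\|\eta\|^2)$ finite. By Lemma 1 and Markov's inequality, Theorem 2 applies with $\delta_n=n^{-1/2}$. ∎

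### A.3. Proofs of the corollaries

*Proof of Corollary 1.* This is the usual perturbation argument [see Bosq (2000), Chapter 4]. Let $e=\|\hat M-M\|_{\rm OP}$, let $\lambda_k$ be the $k$th eigenvalue of $M$, and let $\gamma>0$ be its distance from the rest of the spectrum of $M$. We work on the event $e<\lambda_k/2$, whose probability tends to one.

The quadratic forms of $\hat M$ and $M$ differ by at most $e$ on unit vectors. Hence the $k$th min–max value $\hat\lambda_k$ of $\hat M$ satisfies $|\hat\lambda_k-\lambda_k|\le e$. Since $M$ is compact, the essential spectrum of $\hat M$ lies in $[-e,e]$. As $\hat\lambda_k>e$, the min–max principle shows that it is the $k$th eigenvalue of $\hat M$.

For a corresponding unit eigenfunction $\hat f$,
$$\gamma\|(I-P_k)\hat f\|\le\|(M-\lambda_kI)\hat f\|=\|(M-\hat M)\hat f+(\hat\lambda_k-\lambda_k)\hat f\|\le2e.$$
Therefore $\|\hat P_k-P_k\|_{\rm HS}^2=2\|(I-P_k)\hat f\|^2\le8e^2/\gamma^2$. ∎

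*Proof of Corollary 2.* We have $W\Delta_{XX}=\Delta_{W\xi,\xi}$ and $W\Delta_{XY}=\Delta_{W\xi,\eta}$. Since $\xi$ and $\eta$ are bounded, Lemma 1 shows that both have expected Hilbert–Schmidt norm $O\{(E\|W\xi\|^2/n)^{1/2}\}$. Moreover,
$$E\|W\xi\|^2=\sum_j\frac{\sigma_j}{(\sigma_j+\varepsilon_n)^2}\le\frac1{\varepsilon_n}\int_0^\infty\min\Bigl(1,\frac{c}{\varepsilon_nt^\alpha}\Bigr)dt=\frac{\alpha c^{1/\alpha}}{\alpha-1}\,\varepsilon_n^{-1-1/\alpha}.$$
Apply Proposition 1 with $\tau_n=n^{-1/2}\varepsilon_n^{-(\alpha+1)/(2\alpha)}$, which tends to zero. ∎

### A.4. Proof of Proposition 2

Let $\mathcal H_X$ and $\mathcal H_Y$ consist of the constant functions, identified with $\mathbb R$. Let $P(X=j)=2^{-j}$ for $j\ge1$, and define
$$e_j(x)=2^{j/2}j^{-1}\mathbf 1\{|x|=j\},\qquad \kappa_X(x,x')=\sum_je_j(x)e_j(x'),\qquad \kappa_Y(y,y')=|y||y'|.$$
The $e_j$ form an orthonormal basis of $\mathfrak M_X$, and $\mathfrak M_Y$ is spanned by the unit vector $g(y)=|y|$. Also $E\kappa_X(X,X)=\sum_jj^{-2}<\infty$, so every member of $\mathfrak M_X$ is square-integrable.

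Put $s=\sum_jj^{-1}e_j$, $m=Es(X)>0$ and $r=\Sigma_{XX}s$. Then
$$\langle r,e_j\rangle=\operatorname{cov}[s(X),e_j(X)]=j^{-3}-mj^{-1}2^{-j/2}.\tag{9}$$
Thus $r(j)=2^{j/2}j^{-4}-mj^{-2}>-m$. Define $Y=r(X)+m$. It is positive, nonconstant and square-integrable, so $g(Y)=Y$ and $E\kappa_Y(Y,Y)<\infty$. Furthermore,
$$\Sigma_{XY}g=\Sigma_{XX}r=\Sigma_{XX}^2s.$$
This proves part 1 with $S=s\otimes g$, and shows that $M=r\otimes r$.

Now let $j=\lceil2\log_2n\rceil$. With probability at least $1-n2^{-j}\ge1-n^{-1}$, no $X_i$ equals $j$. In that case $e_j$ vanishes on the sample, so $\hat\Sigma_{XX}e_j=0$ and $\hat\Sigma_{YX}e_j=0$. Hence $\hat Me_j=0$, whatever the value of $\varepsilon_n$. By (9), for all large $n$,
$$\|\hat M-M\|_{\rm OP}\ge\|Me_j\|=\|r\|\,|\langle r,e_j\rangle|\ge\tfrac12\|r\|j^{-3}.$$
Since $r\ne0$, this proves part 2.

It remains to check the other conditions of Li and Song. Both kernels are nonnegative functions of the squared norms of their arguments, as their Definition 2 allows. The span of the $e_j$ is dense in $L_2(P_X)$, which is their Assumption 1. The finite first moments of the kernel diagonals imply their Assumption 2. Their Assumptions 3 and 4 hold because $\mathfrak M_Y$ is one-dimensional and $\operatorname{var}(Y)>0$. ∎
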